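# The Price of a Verdict: Bribing Strategic Jurors Without Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary dispute is decided by paid jurors who do not care about its outcome, need effort to understand it, and cannot be checked against the ground truth. We ask how expensive a mechanism can make it to buy their verdict. The jurors are risk neutral, act non-cooperatively, and follow the effort model of Caragiannis and Schwartzbach. The briber can send private messages, observe ballots, and commit to non-negative payments, including large ones that are never made in equilibrium.

We determine the answer exactly. Against any mechanism with an accurate equilibrium, at least one of the two sides can win with probability about $w$, in dominant strategies, for an explicit sum that depends only on $w$, the effort functions, and the equilibrium efforts. Conversely, for three or more jurors with known effort functions, majority voting with additional *challenge* ballots forces the briber to pay this sum whenever it is finite. Honest jurors are then paid only their effort in expectation. For exponential effort functions, the optimal price per juror is $\ln\frac{1}{1-w}-O(1)$, even if stakes are unlimited. We also find the optimal price under bounded stakes for large juries of identical jurors, and we extend the attack to courts with appeals in which each juror serves once.

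## 1 Introduction

Decentralized courts such as Kleros [Lesaege et al., 2019] hand a dispute to anonymous users and reward them for agreeing with each other. Caragiannis and Schwartzbach [2023] gave a model of such courts in which each juror chooses how much effort to spend on the evidence. They showed that majority voting with suitable payments has an equilibrium in which the verdict is correct with high probability, although no juror cares about it.

Jurors who care only about money will also accept it from a litigant. In the $P+\varepsilon$ attack, due to Andrew Miller [Buterin, 2015], a litigant promises to compensate everyone who votes for him in case he loses. Voting for him becomes dominant, so he wins and pays nothing. Natural responses are to change the payment rule, raise the jurors' stakes, or add appeals. This paper is about the limits of all such responses.

> *How much can a court that never learns the truth force a briber to pay for a verdict?*

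**Our contributions.** We work with risk-neutral, non-cooperative jurors, a uniformly distributed ground truth, and conditionally independent signals. The briber sees the ballots, can message jurors privately, and can commit to arbitrary non-negative bribes.

Let $c_i(q)$ be the effort that juror $i$ needs in order to be right with probability $\max\{q,1-q\}$, and let $x_i$ be her accuracy in the court's intended equilibrium. For $w\in[1/2,1]$, put

$$\sigma_i=wx_i+(1-w)(1-x_i),\qquad q_i^+=\frac{wx_i}{\sigma_i},\qquad q_i^-=\frac{w(1-x_i)}{1-\sigma_i},$$

and define

$$\pi_i(w)=\sigma_i\,c_i(q_i^+)+(1-\sigma_i)\,c_i(q_i^-)-c_i(x_i),\qquad \Pi(w)=\sum_{i}\pi_i(w).\tag{1}$$

The quantity $\pi_i(w)$ is the expected extra effort with which the juror could learn as much as from a free hint that is correct with probability $w$. Our main result is that $\Pi(w)$ is the optimal price of a verdict.

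- *No court can charge more.* Allow arbitrary finite ballot sets, payments, and verdict rules, and suppose that the equilibrium errs with probability $\delta$ under either ground truth. Then at least one side can win with probability $\delta+(1-2\delta)w$ for any amount above $\Pi(w)$ (Theorem 4).
- *Some court charges exactly this.* For $n\ge3$ jurors with known effort functions and any attainable accuracies above $1/2$, we construct a court whose price is $\Pi(w)$ whenever this is finite. In its honest equilibrium it decides by majority and pays each juror just her effort in expectation (Theorem 7). In contrast, the payment functions that Caragiannis and Schwartzbach optimize over all have price zero (Corollary 2).

Stakes do not appear in (1). For the exponential effort functions used by Caragiannis and Schwartzbach, $\Pi(w)\le n\ln\frac1{1-w}$. Thus an accurate court of 100 such jurors can be swayed with probability about 99% for less than 461 units of effort, whatever its stakes. Larger stakes only increase the sums that the briber must be able to promise.

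For large juries of identical jurors, we also find the optimal price when stakes are bounded by $L$ (Theorem 8). With exponential effort functions, a nearly certain verdict then costs about $n\ln L$. Finally, we identify when a deposit by the claimant deters bribery (Corollary 9), and we extend the attack to courts with appeals in which each juror serves once (Theorem 10).

**Related work.** Influencing a game through promises that are never paid was studied by Monderer and Tennenholtz [2004] and, for committees, by Dal Bó [2007]. Our Lemma 1 adapts the argument of Monderer and Tennenholtz. George and Lesaege [2021] analyze the $P+\varepsilon$ attack under several specific payoff rules, and recent designs still rely on stakes and appeals against capture [Schuh, 2026]. Mouallem et al. [2026] show that the optimal bribery resistance of staked alerting protocols is quadratic in the number of nodes. Our challenges resemble such whistleblower rewards, with the added constraint that honest jurors must not want to claim them. Wuthrich et al. [2023] study bribery in belief elicitation. Pei and Strulovici [2021] design unverified mechanisms that tolerate rare biases over outcomes, but they exclude payoffs that depend directly on the ballots, as bribes do. We know of no earlier determination of the optimal price over all mechanisms without verification.

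Paying agents by comparing their reports goes back to Miller et al. [2005], and Azrieli [2021] finds the cheapest such contracts for given efforts. Gao et al. [2019] observe that agents can coordinate on a free signal instead of the costly one. Our attack supplies such a signal and biases it, in the spirit of Bayesian persuasion [Kamenica and Gentzkow, 2011].

Our construction borrows four tools. It builds scores from tangents to a convex function [Savage, 1971], here the cost of information, as in work on contracting for information [Whitmeyer and Zhang, 2022]. It replaces the ground truth by unbiased surrogates [Liu et al., 2020]. It balances transfers as d'Aspremont and Gérard-Varet [1979] do. It certifies the price by summing deviation gains over the agents, as in Nau and McCardle [1990].

## 2 Modeling assumptions and notation

There are $n$ agents and two alternatives, $+1$ and $-1$. The ground truth $T$ is uniformly distributed. If agent $i$ exerts effort $\lambda\ge0$, she receives a signal that equals $T$ with probability $f_i(\lambda)$. Signals are independent given $T$. As in Caragiannis and Schwartzbach [2023], $f_i$ is continuously differentiable with $f_i(0)=1/2$. It is either strictly increasing and strictly concave (a *well-informed* agent) or strictly decreasing and strictly convex (a *misinformed* agent). We relabel the signals of misinformed agents, so that every $f_i$ is increasing, and call $f_i(\lambda)$ the agent's *accuracy*.

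Let $\bar x_i=\sup f_i$. Put $c_i(q)=f_i^{-1}(q)$ for $1/2\le q<\bar x_i$, put $c_i(q)=\infty$ for $q\ge\bar x_i$, and let $c_i(q)=c_i(1-q)$ for $q<1/2$. Then $c_i$ is convex, and it is continuous as a map from $[0,1]$ to $[0,\infty]$. Where $c_i(q)$ is finite, we write

$$\tau_{i,q}(y)=c_i(q)+c_i'(q)(y-q)$$

for the tangent at $q$, with the convention $c_i'(1/2)=0$. Convexity gives $\tau_{i,q}\le c_i$.

A *court* consists of a finite set of ballots for each agent, payments $p_i(a)\in\mathbb R$ for each ballot profile $a$, and the probability $\phi_s(a)$ that the verdict is $s\in\{\pm1\}$. A strategy is an effort level together with a randomized map from signals to ballots. Agents maximize expected payment minus effort. An equilibrium has *error* $\delta$ if its verdict is wrong with probability $\delta<1/2$ under each value of $T$. Given such an equilibrium, $x_i$ denotes the accuracy of agent $i$, the function $\Pi$ is defined by (1), and

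$$W(w)=\delta+(1-2\delta)w.$$

An *attack* is announced before the agents act. It consists of a finitely supported distribution of private messages $r=(r_1,\dots,r_n)$, drawn independently of $T$, and bribes $z_i(r,a)\ge0$. Agent $i$ reads $r_i$, chooses her effort, and casts a ballot. Her bribe is added to her utility. The attacked game always has an equilibrium: take one of the finite game in which nobody exerts effort, and note that signals are then useless.

An attack *buys side $s$ with probability $W$ for $C$* if, in every equilibrium, the verdict is $s$ with probability at least $W$ and the expected total bribe is at most $C$. We let $\operatorname{price}_s(W)$ be the infimum of such $C$. It is non-decreasing in $W$.

## 3 Equilibrium analysis

We first express the price in terms of the court's payments alone. For a distribution $\mu$ of ballot profiles, define the *regret* of agent $i$ as

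$$R_i(\mu)=\max_{d}\ \mathbb E_{a\sim\mu}\big[p_i(d(a_i),a_{-i})-p_i(a)\big],$$

where $d$ ranges over the maps from her ballot set to itself.

**Lemma 1** (price equals regret). *For every court,*

$$\operatorname{price}_s(W)=\inf\Big\{\sum_i R_i(\mu)\ :\ \mathbb E_\mu[\phi_s]\ge W\Big\}.$$

*The infimum is approached by attacks in which each agent has a strictly dominant ballot after reading her message.*

*Proof.* Take any equilibrium of any attack, and let $\mu$ be its distribution of ballots. Agent $i$ could play as before and then replace her ballot $a_i$ by $d(a_i)$. For the best $d$, she gains $R_i(\mu)$ from the court. Since bribes are non-negative, she loses at most her expected bribe. Hence her expected bribe is at least $R_i(\mu)$.

Conversely, fix $\mu$ and $\varepsilon>0$, and let $M=\max_{i,a}|p_i(a)|$. The briber draws $r\sim\mu$ and recommends ballot $r_i$ to agent $i$. Let

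$$\rho_i(r_i)=\max_{b}\ \mathbb E\big[p_i(b,r_{-i})-p_i(r)\mid r_i\big]\ge0.$$

An agent who disobeys gets no bribe. An agent who obeys gets $\rho_i(r_i)+\varepsilon$, and a further $4M$ if some other agent disobeys. Whatever the others do, the advantage of obeying over casting $b\ne r_i$ is at least

$$p_i(r)-p_i(b,r_{-i})+\rho_i(r_i)+\varepsilon.$$

Given $r_i$, the agent's signal is independent of $r_{-i}$. So this expression has conditional expectation at least $\varepsilon$, and obeying is strictly dominant. The ballots therefore have distribution $\mu$, and the briber pays $\sum_iR_i(\mu)+n\varepsilon$ in expectation. ∎

The first half of the proof applies to every equilibrium. Hence the price would be the same if the briber could select the equilibrium himself.

In the courts of Caragiannis and Schwartzbach [2023], ballots are votes, the majority decides, and an agent is paid $p(y)$ if a fraction $y$ of the agents vote as she does. If $m$ others vote for $s$, then voting for $s$ rather than against it earns her $Q(m)=p(\frac{1+m}n)-p(\frac{n-m}n)$.

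**Corollary 2.** *If $Q(m)\ge0$ for some $m\ge(n-1)/2$, then $\operatorname{price}_s(1)=0$ for both sides.*

*Proof.* Take the largest such $m\le n-1$, and let exactly $m+1>n/2$ agents vote for $s$. By switching, one of them would gain $-Q(m)\le0$, and any other agent would gain $Q(m+1)<0$. All regrets are zero. ∎

Since $Q(n-1-m)=-Q(m)$, the hypothesis holds for every payment function when $n$ is odd. It also holds whenever $Q$ is non-decreasing, which is the condition that Caragiannis and Schwartzbach impose in their linear program.

To bound the price in an arbitrary court, we use the fact that the agents chose not to work harder. This limits what additional information can be worth to them.

**Lemma 3** (value of a hint). *Suppose that the expected payment of agent $i$ depends only on her ballot and on $T$, that $T$ has an arbitrary prior, and that accuracy $x_i$ is optimal for her. Give her a free hint that equals $T$ with probability $w$ under either value of $T$, independently of her signal. Then her best expected payment at accuracy $x_i$ rises by at most $\pi_i(w)$.*

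*Proof.* Let $P(q)$ be her best expected payment with a single signal that equals $T$ with probability $q$. We have $P(q)=P(1-q)$, and the optimality of $x_i$ gives

$$P(q)-P(x_i)\le c_i(q)-c_i(x_i)\qquad\text{for all }q\in[0,1].\tag{2}$$

Under either value of $T$, the hint and the signal agree with probability $\sigma_i$. So their agreement is independent of $T$. Conditional on agreement, the hint equals $T$ with probability $q_i^+$, and conditional on disagreement it does so with probability $q_i^-$. Both statements hold under either value of $T$. The hint is therefore worth exactly

$$\sigma_iP(q_i^+)+(1-\sigma_i)P(q_i^-)-P(x_i).\tag{3}$$

By (2), this is at most $\pi_i(w)$. ∎

The attack is a *mock trial*. The briber invents a ground truth that usually favours him and has the agents play the court's own equilibrium about it.

**Theorem 4** (upper bound for all courts). *Suppose that a court has an equilibrium with accuracies $x_1,\dots,x_n$ and error $\delta$. For every $w\in[1/2,1]$,*

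$$\tfrac12\Big(\operatorname{price}_{+1}(W(w))+\operatorname{price}_{-1}(W(w))\Big)\le\Pi(w).$$

*Proof.* For each side $s$, define a distribution $\mu_s$ as follows. Draw a mock truth $\tilde T$ that equals $s$ with probability $w$. Draw conditionally independent mock signals about $\tilde T$ with accuracies $x_i$, and turn them into ballots by the equilibrium strategies. Under $\mu_s$, the verdict is $s$ with probability $w(1-\delta)+(1-w)\delta=W(w)$.

Now choose $s$ uniformly at random. Then $\tilde T$ is uniform, so the mock truth, signals, and ballots are distributed exactly as in the equilibrium. Moreover, $s$ equals $\tilde T$ with probability $w$ under either value of $\tilde T$, independently of the signals and ballots. In other words, $s$ is a hint of accuracy $w$.

It follows that $\frac12\big(R_i(\mu_{+1})+R_i(\mu_{-1})\big)$ is what agent $i$ could gain in the equilibrium by revising her ballot after seeing such a hint. By Lemma 3, this is at most $\pi_i(w)$. Summing over the agents and applying Lemma 1 completes the proof. ∎

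The assumption of equal error under both ground truths only serves to state the winning probability exactly. If the two error probabilities differ and are at most $\delta$, the same attacks win with probability at least $w(1-\delta)$.

Note that $\Pi(1/2)=0$, so a fair coin toss is always free. If the agents can approach perfect accuracy, then $\Pi(w)$ is finite for every $w<1$.

**Corollary 5.** *If $f_i(\lambda)=1-e^{-\lambda}/2$, then for every accuracy $x_i$ and every $w\in[1/2,1)$,*

$$\ln\frac1{1-w}-\frac32\ \le\ \pi_i(w)\ \le\ \ln\frac1{1-w}.$$

*Proof.* Here $c_i(q)=-\ln(2\min\{q,1-q\})$. Let $m=\min\{w,x_i\}$, and let $H$ be the binary entropy in nats. Substituting in (1) gives

$$\pi_i(w)=\ln\frac1{1-w}-H(\sigma_i)-(1-\sigma_i)\ln\frac m{1-m}.$$

Both subtracted terms are non-negative. The first is at most $\ln2$. The second is at most $2/e$, because $1-\sigma_i\le2m(1-m)$ and $\ln y\le y/e$. Finally, $\ln2+2/e<3/2$. ∎

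## 4 Selecting payments against bribery

An agent who knows of an attack can predict the verdict better than an honest agent can. We offer her a bet that is worth taking only with this extra knowledge, so that the briber must pay her to decline it.

In a *challenge court*, a ballot consists of a vote $v_i\in\{\pm1\}$ and, optionally, one challenge $k$ from a finite list. The court is specified by a voting rule, which selects $s$ with probability $m_s(v)$, together with base payments $b_i(v)$ and challenge payments $g_i^k(v)$. It operates as follows.

- If a fraction $\gamma$ of the agents challenge, the verdict is a fair coin toss with probability $\gamma$. Otherwise the voting rule decides.
- If no other agent challenges, agent $i$ gets $b_i(v)$ without a challenge and $g_i^k(v)$ with challenge $k$.
- If some other agent challenges, she gets the corresponding average, $\frac1n\sum_jb_j(v)$ or $\frac1n\sum_jg_j^k(v)$.

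A single challenge thus overrides the vote with probability only $1/n$.

**Lemma 6** (price certificate). *Let $\ell$ be a non-decreasing affine function with $\ell(1/2)\le0$. Suppose that, for some challenge $k$ and side $s$,*

$$\sum_i\big(g_i^k(v)-b_i(v)\big)\ge\ell(m_s(v))\qquad\text{for all }v.$$

*Then $\operatorname{price}_s(W)\ge\ell(W)$ for all $W$.*

*Proof.* Let $d$ add challenge $k$ to any ballot that has no challenge, and leave other ballots unchanged. Consider a profile $a$ with votes $v$ and a fraction $\gamma$ of challengers. Whether or not $\gamma=0$, the unilateral gains from applying $d$ add up to $(1-\gamma)\sum_i(g_i^k(v)-b_i(v))$. This is at least

$$(1-\gamma)\,\ell(m_s(v))+\gamma\,\ell(1/2)=\ell(\phi_s(a)).$$

Taking expectations gives $\sum_iR_i(\mu)\ge\ell(\mathbb E_\mu[\phi_s])$ for every $\mu$. Now apply Lemma 1. ∎

The briber is free to choose any pattern of votes, so the inequality of Lemma 6 must hold for every $v$. At the same time, no honest agent may profit from a challenge at any level of effort. Both requirements can be met without any loss relative to Theorem 4.

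**Theorem 7** (an optimal court). *Let $n\ge3$ and $x_i\in(1/2,\bar x_i)$ for all $i$. Let $\delta$ be the error of majority voting at these accuracies, with ties broken uniformly. For every finite set $\mathcal W\subset(1/2,1)$ on which $\Pi$ is finite, there is a challenge court with the majority rule such that:*

*(a) It is an equilibrium for each agent to choose accuracy $x_i$, vote her signal, and not challenge. Her expected payment then equals her effort.*

*(b) For both sides $s$ and all $w\in\mathcal W$, we have $\operatorname{price}_s(W(w))=\Pi(w)$.*

*Proof.* There is one challenge $k=(s,w)$ for each side $s$ and each $w\in\mathcal W$. We fix $k$ and drop it from the notation. The base payments will not depend on it. Indices of agents are taken modulo $n$. Unless stated otherwise, expectations refer to the profile in (a).

We begin with the scores that we would pay if the ground truth were known to be $t$:

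$$B_i(v_i,t)=\tau_{i,x_i}(\mathbf 1[v_i=t]),\qquad
C_i(v_i,t)=\begin{cases}\tau_{i,q_i^+}(\mathbf 1[t=s]),&v_i=s,\\ \tau_{i,q_i^-}(\mathbf 1[t=s]),&v_i\ne s.\end{cases}$$

Suppose that agent $i$ assigns probability $y$ to $T=s$. Her expected score is one of $\tau_{i,x_i}(y)$, $\tau_{i,x_i}(1-y)$, and $\tau_{i,q_i^\pm}(y)$. Hence

$$\text{at belief }y,\text{ every ballot has expected score at most }c_i(y).\tag{4}$$

Let $\Lambda_i(u)$ be the expectation of $C_i-B_i$ when $T=s$ with probability $u$ and $v_i=T$ with probability $x_i$. This function is affine in $u$, and we extend it to all real $u$. The base score has expectation $c_i(x_i)$ under either ground truth.

At $u=w$, the vote is $s$ with probability $\sigma_i$. The posterior of $T=s$ is $q_i^+$ in that case and $q_i^-$ otherwise. So $\Lambda_i(w)=\pi_i(w)$. At this prior the challenge score attains the bound in (4), while at $u=1/2$ the base score does. Thus

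$$\Lambda_i(1/2)\le0\le\Lambda_i(w)=\pi_i(w),\tag{5}$$

and in particular $\Lambda_i$ is non-decreasing.

Next we remove the dependence on the ground truth. For a function $h_i(v_i,t)$, define

$$\hat h_i(v)=\sum_{t=\pm1}\frac12\Big(1+\frac{t\,v_{i-1}}{2x_{i-1}-1}\Big)h_i(v_i,t).$$

This depends only on $v_i$ and $v_{i-1}$. Since $\mathbb E[v_{i-1}\mid T]=(2x_{i-1}-1)T$, it satisfies $\mathbb E[\hat h_i\mid v_i,T]=h_i(v_i,T)$.

All accuracies exceed $1/2$, so $\delta<1/2$. We may therefore put

$$G_i(v)=\Lambda_i\Big(\frac{m_s(v)-\delta}{1-2\delta}\Big),\qquad
e_i(v_i,t)=C_i(v_i,t)-B_i(v_i,t)-\mathbb E[G_i\mid v_i,T=t].$$

Given $T$, the argument of $\Lambda_i$ has expectation $\mathbf 1[T=s]$. So $\mathbb E[G_i\mid T]=\mathbb E[C_i-B_i\mid T]$, which means that $\mathbb E[e_i\mid T]=0$. The payments of the court are

$$b_i=\hat B_i,\qquad g_i=b_i+G_i+\hat e_i-\hat e_{i-1}.$$

To prove (a), observe that $\hat e_{i-1}$ depends only on $v_{i-1}$ and $v_{i-2}$. As $n\ge3$, it is independent of $v_i$ given $T$, and its conditional mean is zero. Therefore

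$$\mathbb E[b_i\mid v_i,T]=B_i(v_i,T),\qquad \mathbb E[g_i\mid v_i,T]=C_i(v_i,T).$$

These identities use only the strategies of the other agents, so they remain valid when agent $i$ deviates. After exerting effort $\lambda$, she holds a belief $y$ with $c_i(y)=\lambda$. By (4), her expected utility is at most zero, whichever vote and challenge she submits. The strategy in (a) earns $c_i(x_i)$ at effort $c_i(x_i)$, so it is a best response.

To prove (b), note that the terms $\hat e_i-\hat e_{i-1}$ cancel in the sum over agents. For every $v$, we get

$$\sum_i\big(g_i(v)-b_i(v)\big)=\ell(m_s(v)),\qquad\text{where }\ \ell(y)=\sum_i\Lambda_i\Big(\frac{y-\delta}{1-2\delta}\Big).$$

By (5), $\ell$ is non-decreasing, $\ell(1/2)\le0$, and $\ell(W(w))=\Pi(w)$. Lemma 6 shows that the price for each side is at least $\Pi(w)$. By Theorem 4, the average of the two prices is at most $\Pi(w)$. So both are equal to $\Pi(w)$. ∎

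If $\Pi(w)=\infty$, continuity gives values $w'<w$ at which $\Pi(w')$ is finite and as large as we wish. Hence, in the setting of Theorem 7 and for every $w\in[1/2,1]$,

$$\sup\ \min_s\ \operatorname{price}_s(W(w))=\Pi(w),$$

where the supremum is over all courts that have an equilibrium with accuracies $x_1,\dots,x_n$ and error $\delta$.

This protection adds nothing to the expected cost of honest adjudication, because no court that gives the agents non-negative expected utility can pay less than their effort. The equilibrium can also be made strict. If every challenge carries a fee $\eta>0$, then strict convexity of $c_i$ makes honest play the unique best response, and Lemma 6 shows that the price falls by at most $n\eta$.

## 5 Stakes, deposits, and appeals

**Bounded stakes.** A court has *stake* $L$ if all its payments are at least $-L$. We consider equilibria in which agents have zero expected utility. This is a normalization: after subtracting a constant from the payments, utility $u$ with stake $L$ becomes utility zero with stake $L+u$.

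Let all agents have the same cost function $c$ and the same accuracy $x$, and drop the index $i$. Call an affine function $\psi$ *admissible* if $-L\le\psi\le c$ on $[0,1]$. Since $\psi(1/2)\le0$, admissible functions satisfy $|\psi|\le L$ on $[0,1]$ and form a compact set. Let $c^L(q)$ be the maximum of $\psi(q)$ over this set, and put

$$\pi^L(w)=\sigma\,c^L(q^+)+(1-\sigma)\,c^L(q^-)-c(x).$$

**Theorem 8.** *Fix $x\in(1/2,\bar x)$, $L>xc'(x)-c(x)$, and $w\in(1/2,1]$. Consider courts with stake $L$ that have an equilibrium with common accuracy $x$, zero expected utilities, and some error $\delta$.*

*(a) Every such court has $\min_s\operatorname{price}_s(W(w))\le n\,\pi^L(w)$.*

*(b) For every $\varepsilon>0$ and all large $n$, some such court has $\delta\le\varepsilon$ and $\min_s\operatorname{price}_s(W(w))\ge n(\pi^L(w)-\varepsilon)$.*

*Proof.* For (a), recall the function $P$ from Lemma 3. It is a maximum of affine functions, one for each map from signals to ballots. Each of them is at least $-L$ on $[0,1]$. Zero utility means that $P(x)=c(x)$, so (2) gives $P\le c$. Hence $P\le c^L$, and (3) is at most $\pi^L(w)$. The proof of Theorem 4 now applies.

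For (b), fix a small $\eta\in(0,x-1/2)$. Call $v$ *$t$-typical* if the fraction of votes for $t$ is within $\eta$ of $x$. The voting rule selects $t$ on $t$-typical vectors and tosses a fair coin on all others. If the other agents vote honestly, then $v$ is $T$-typical with probability $1-o(1)$, regardless of $v_i$. In particular, the error tends to zero.

Let $M_i$ be the sign of $\sum_{j\ne i}v_j$, and let $\kappa=\mathbb E[TM_i]=1-o(1)$. The base payment is

$$b_i(v)=\tau_x\Big(\frac12+\frac{v_iM_i}{2\kappa}\Big).$$

Its expectation given $v_i$ and $T$ is $\tau_x(\mathbf 1[v_i=T])$. It is at least $-L$ for large $n$, because $\tau_x(0)>-L$ by assumption.

Choose admissible functions $\psi^\pm$ with $\psi^\pm(q^\pm)=c^L(q^\pm)$. There is one challenge for each side $s$. On a $t$-typical vector it pays

$$g_i^s(v)=(1-\eta)\,\psi^\pm(\mathbf 1[t=s])-\eta L\ \ge\ -L,$$

where the sign is $+$ if $v_i=s$ and $-$ otherwise. On all other vectors, $g_i^s=b_i$. At belief $y$, a challenge has expected payment at most $c(y)-\eta L+o(1)$. So (4) holds for large $n$, and honest play is an equilibrium with zero utility, as in Theorem 7.

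Let $\Lambda(u)$ be the expectation of $\psi^\pm(\mathbf 1[T=s])-c(x)$ when $T=s$ with probability $u$ and $v_i=T$ with probability $x$. Then $\Lambda(w)=\pi^L(w)$, and $\Lambda(1/2)\le0$ because $\psi^\pm\le c$. The functions $\tau_x(y)$ and $\tau_x(1-y)$ are admissible, and using them in place of $\psi^\pm$ would give the value zero. Hence $\pi^L(w)\ge0$, and $\Lambda$ is non-decreasing.

For large $n$, every $t$-typical vector has $M_i=t$ for all $i$, and its vote frequencies are within $\eta$ of their expectations given $T=t$. On such a vector,

$$\sum_i\big(g_i^s(v)-b_i(v)\big)\ge n\big(\Lambda(\mathbf 1[t=s])-K\eta\big),$$

where $K$ depends only on $L$. On all other vectors the sum is zero and $m_s(v)=1/2$. So Lemma 6 applies with $\ell=n(\Lambda-K\eta)$. Since $W(w)\to w$, it suffices to take $\eta$ small and then $n$ large. ∎

For a nearly certain verdict we have $\pi^L(1)=c^L(1)-c(x)$. The best admissible function has $\psi(0)=-L$, which gives

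$$c^L(1)=\inf_{0<q\le1}\frac{c(q)+(1-q)L}{q}.$$

For exponential effort functions, this is $\ln L+O(1)$ as $L\to\infty$. In general, $c^L(1)/L$ tends to $(1-\bar x)/\bar x$. So the optimal price per juror grows linearly with the stake exactly when some mistakes cannot be removed by any amount of effort.

**Deposits.** Since a coin toss is free, a false claimant is deterred only if losing is costly to him. Suppose that a claimant gains $V>0$ if he wins and forfeits a deposit $D\ge0$ if he loses. The jury is always convened, and any attack is launched after the case is opened. His profit before bribes is $F(W)=WV-(1-W)D$. We say that a court *deters bribery* if $F(W)\le\operatorname{price}_s(W)$ for all $W$ and both sides.

**Corollary 9.** *Take $n$, the accuracies, and $\delta$ as in Theorem 7. If $F(W(w))<\Pi(w)$ for all $w\in[1/2,1)$, then some court with an equilibrium of these accuracies and this error deters bribery. If $F(W(w))>\Pi(w)$ for some $w\in[1/2,1)$, then no such court does.*

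*Proof.* The second claim follows from Theorem 4. For the first, let $w^*$ be the smallest $w$ with $\Pi(w)=V$. It exists because $\Pi$ is continuous, $\Pi(1/2)=0$, and $\Pi(1)=\infty$. On $[1/2,w^*]$, the difference $\Pi(w)-F(W(w))$ has a positive minimum. Apply Theorem 7 to a sufficiently fine grid in $(1/2,w^*]$ that contains $w^*$. Since the price is non-negative and non-decreasing, it is at least $F$ on $[1/2,W(w^*)]$. Above this interval it is at least $V\ge F$, and below it $F$ is negative. ∎

For exponential effort functions and $V+D\ge2n$, take $1-w=n/(V+D)$ in Corollary 5. Deterrence then requires

$$(1-\delta)V-\delta D\ \le\ n\Big(1+\ln\frac{V+D}n\Big).$$

The left side is the expected gain of a rightful claimant. So $V+D$ must grow exponentially with this gain per juror.

**Appeals.** A *court with appeals* is a finite game played in rounds. In each round, either a public random move is made, or some participants act simultaneously and their actions become public. The participants are the jurors and the two litigants. The litigants know $T$ and may act repeatedly, for instance to appeal or concede. A juror acts at most once along any play and chooses her effort when she is called. The verdict and all payoffs other than effort costs depend only on the final public history.

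The briber is one of the litigants. At the start he commits to his own actions, to private messages and public announcements in each round, and to non-negative bribes that are paid at the end.

**Theorem 10.** *Fix a Bayes–Nash equilibrium with error $\delta$ of a court with appeals, and let $w\in[1/2,1)$. Let $\bar\Pi(w)$ be the expectation, in this equilibrium, of the sum of $\pi_i(w)$ over the jurors who are called, each term evaluated at the accuracy that the juror chooses when called. For every $\varepsilon>0$, at least one litigant has an attack under which, in every perfect Bayesian equilibrium, he wins with probability $W(w)$ and pays at most $\bar\Pi(w)+\varepsilon$ in expected bribes.*

*Proof.* The litigant on side $s$ draws a mock truth $\tilde T$ that equals $s$ with probability $w$, and he tells it to his opponent. At every history, he recommends to each active participant an action drawn from her equilibrium strategy for the truth $\tilde T$, using a fresh mock signal for each juror. He follows his own recommendations. After each round he announces whether anyone has disobeyed.

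Consider a juror at a history and recommendation that have positive probability when everybody obeys. Let $\rho$ be her largest expected gain from another ballot, assuming that all others obey throughout. In all other cases, and for the opponent, let $\rho=0$. Let $M$ bound the absolute value of the payoffs, excluding effort, and let $\varepsilon'>0$. A participant who has acted and always obeyed receives $\rho+\varepsilon'$, and a further $4M$ if anyone else ever disobeyed. All other bribes are zero.

Once a disobedience has been announced, every participant who has obeyed so far continues to obey, because her bribe exceeds any difference in payoffs.

Suppose that disobedience has positive probability in some equilibrium. Take the earliest round in which it does, and a participant who then disobeys at an information set of positive probability. Draw all recommendations and random moves in advance. Let $Y$ be her payoff from the court if everybody obeys. Let $Y'$ be her payoff if she disobeys and continues as planned while all others obey. We compare her plan with obeying until the end.

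- If nobody else disobeys in this round, her plan yields $Y'$. Obeying yields at least $Y+\rho+\varepsilon'$, since any later disobedience by others earns her $4M$.
- If somebody else disobeys in this round, obeying is better by at least $2M+\rho+\varepsilon'$.

In both cases, obeying is better by at least $Y-Y'+\rho+\varepsilon'$. All earlier play was obedient, so her beliefs about the mock trial are those of obedient play, and information about $T$ is irrelevant to them. If she is a juror, the conditional expectation of $Y'-Y$ is at most $\rho$ by definition. If she is the opponent, it is at most zero, because she faces exactly her decision problem in the original equilibrium with truth $\tilde T$. So obeying is strictly better, a contradiction. The same comparison shows that obedience is an equilibrium outcome.

Everybody therefore obeys, and the briber wins with probability $W(w)$. To bound the bribes, choose $s$ uniformly. As in Theorem 4, play is then distributed as in the original equilibrium, and $s$ is a hint of accuracy $w$ that is independent of play given $\tilde T$. At each history, apply Lemma 3 with the public posterior as the prior. It shows that the conditional mean of $\rho$ for a called juror $i$ is at most $\pi_i(w)$. Hence the expected sum of the terms $\rho$, averaged over the two sides, is at most $\bar\Pi(w)$. It remains to take $\varepsilon'$ small. ∎

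Only jurors who are called in the original equilibrium enter this bound. A large appeal jury that is rarely convened adds correspondingly little to it.

Our results leave several questions open. The courts we construct need the effort functions, assume one seat per juror, and do not remove the no-effort and mirror equilibria identified by Caragiannis and Schwartzbach. Their guarantees do not cover a briber who can fine jurors or take control of their ballots. Our attacks, like the $P+\varepsilon$ attack, need observable ballots, jurors who do not form coalitions, and credible promises of the order of $n$ times the largest payment. The optimal price against a briber whose promises are bounded remains unknown.
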